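\documentclass[runningheads]{llncs}
\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\DL}{\mathit{DL}}
\newcommand{\pl}{\partial_{||}}
\newcommand{\non}{{\thicksim}}
\newcommand{\mi}[1]{\mathit{#1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Fence}{\mathrm{Fence}}
\newcommand{\Comp}{\mathrm{Comp}}

\begin{document}

\title{Computing Defeasible Logics with $\DL(\pl)$ when the Data Excludes a Tree as a Topological Minor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Computing Defeasible Logics with $\DL(\pl)$}
\institute{}
\maketitle

\begin{abstract}
The defeasible logic $\DL(\pl)$ was designed for large data sets, and has been proposed as a tool for computing the conclusions of conventional defeasible logics such as $\DL(\partial)$. The known conditions for exact substitution restrict the rules. In this paper we allow arbitrary function-free rules and restrict the shape of the data. Let $\cC$ be a class of graphs closed under topological minors. We show that every rule base can be replaced by a fixed sequence of calls to $\DL(\pl)$, on all unordered databases whose graph lies in $\cC$, if and only if $\cC$ omits some tree. If $h$ is the greatest height up to which $\cC$ contains all trees, the worst-case number of calls lies between $h/2$ and $h/2+4$. The result rests on a theorem about query languages: least fixpoint logic collapses to stratified Datalog on every class of databases that excludes a tree as a topological minor. This includes the classes of bounded degree and of bounded pathwidth. We bound the number of calls, but do not analyse their cost.

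\keywords{defeasible logics \and stratified Datalog \and fixpoint logic \and topological minors}
\end{abstract}

\section{Introduction}

Conventional defeasible logics \cite{TOCL01,TOCL10} can disregard an opposing rule by proving that it fails. For first-order rules this means dealing with every instance of the rule, which is a serious obstacle on large data sets \cite{ECAI12}. The logic $\DL(\pl)$ \cite{sdl} avoids the obstacle by computing three closures that consist of positive conclusions only. The price is that it draws different conclusions.

Maher \cite{approx} proposed using an implementation of $\DL(\pl)$ to compute the conventional logics. He showed that $\DL(\pl)$ agrees with $\DL(\partial)$ and $\DL(\delta)$ when no conflict depends on a loop or on another conflict, and that it under-approximates $\DL(\partial)$ on $\partial$-decisive theories. To reach other theories, he called for transformations and decompositions. A transformation that is allowed to depend on the facts always exists \cite{sdl}. The useful kind is applied once, to the rules, and is then correct for every database that may arise.

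We determine how far such methods can go, in terms of the shape of the data. A \emph{pipeline} is a fixed sequence of $\DL(\pl)$ rule bases, each of which receives the conclusions of the previous one as facts. The \emph{graph} of a database joins two constants when they occur in a common fact. Let $\cC$ be a class of graphs closed under topological minors, and let $h \le \infty$ be the greatest height up to which $\cC$ contains all trees. For each of $\DL(\partial)$, $\DL(\partial^*)$, $\DL(\delta)$ and $\DL(\delta^*)$, and for databases with graph in $\cC$, we prove the following (Theorem~\ref{thm:main}).
\begin{itemize}
\item If $h$ is finite, every function-free rule base is computed exactly by a pipeline of at most $h/2+4$ calls. Loops, cascades of conflicts and undecided literals are all permitted.
\item One rule base, with two rules, needs at least $h/2$ calls. If $h=\infty$, no pipeline computes it.
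\end{itemize}
For example, four calls suffice on data of bounded degree, whatever the rules and whatever the bound.

The upper bound is the main contribution, and it is not specific to defeasible logic. Dahlhaus \cite{Dahlhaus} and Kolaitis \cite{Kolaitis} showed that stratified Datalog is weaker than least fixpoint logic. The separation uses game trees in the style of Chandra and Harel \cite{CH}, and \cite{GM} develops the resulting hierarchies. We prove a converse: the two languages have the same power on every class that excludes a tree as a topological minor (Corollary~\ref{cor:collapse}). They are known to coincide when the constants are linearly ordered \cite{AHV}, but our classes need not admit any definable order. To our knowledge, the collapse is new even for bounded degree.

The closest earlier result concerns first-order logic. Gajarsk\'y, Pilipczuk, Soko\-\l{}owski, Stamoulis and Toru\'nczyk \cite{GPSST} showed that, on a class of tree rank $d$, every first-order formula is equivalent to one of alternation rank $3d$. Their proof uses locality, which recursive queries lack. We adapt the vertex ranking that Gajarsk\'y and McCarty \cite{GMc} developed for those classes, and remove its bound on the length of paths.

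Two limits of scope should be noted. Our pipelines may be very large and use predicates of high arity, and we make no claim that they are efficient. Also, a pipeline sees only the facts, so the lower bound does not apply to a system that supplies it with an ordering of the constants.

Section~\ref{sec:dl} recalls the logics, and Section~\ref{sec:pipe} relates pipelines to stratified Datalog. Section~\ref{sec:rank} shows that graphs excluding a tree have bounded rank. Section~\ref{sec:subst} uses the rank to remove universal quantifiers from recursive definitions, which gives the upper bound. Section~\ref{sec:limits} proves the lower bound and states the characterization.

\section{Defeasible Logics} \label{sec:dl}

\subsection{Rule Bases and Databases}

A \emph{rule base} $\Pi=(R,>)$ consists of a finite set $R$ of labelled rules and an acyclic superiority relation $>$ on the labels. A rule has a body, which is a set of literals, and a literal as head. It is strict ($\rightarrow$), defeasible ($\Rightarrow$) or a defeater ($\leadsto$). Rules are function-free, and every variable of the head occurs in the body. We also take rules to be free of constants, since a constant can be replaced by a variable and a unary fact.

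A \emph{database} $F$ is a finite set of variable-free literals over a fixed finite vocabulary. Its \emph{domain}, assumed non-empty, is the set of constants occurring in it. We regard $F$ as a finite structure, with one relation for each predicate and one for its negation. The \emph{graph} of $F$ (its Gaifman graph) has the domain as vertex set, and joins distinct constants that occur in a common fact.

The defeasible theory $(F,\Pi)$ has facts $F$ and all instances of the rules over the domain of $F$. An instance keeps the label of its rule. We write $R[q]$ for the instances with head $q$, $R_s[q]$ for the strict ones, and $R_{sd}[q]$ for those that are not defeaters. The complement of $q$ is $\non q$.

\subsection{Defeasible Inference}

For a tag $d$, call an instance \emph{$d$-applicable} once $+d\,a$ has been inferred for all $a$ in its body, and \emph{$d$-discarded} once $-d\,a$ has been inferred for some $a$ in its body. Let $P_d$ be the set of all $q$ for which $+d\,q$ can be inferred. The logic $\DL(\pl)$ \cite{sdl} computes $P_\Delta$, $P_\lambda$ and $P_{\pl}$ in turn.

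\begin{tabbing}
$+\pl\,q$: \ \= (2) \= (2.3) \= \kill
$+\Delta\,q$: \> $q\in F$, or some $r\in R_s[q]$ is $\Delta$-applicable.\\[2pt]
$+\lambda\,q$: \> $q\in P_\Delta$, or some $r\in R_{sd}[q]$ is $\lambda$-applicable and $\non q\notin P_\Delta$.\\[2pt]
$+\pl\,q$: \> (1) \> $q\in P_\Delta$, or\\
\> (2) \> (2.1) \> some $r\in R_{sd}[q]$ is $\pl$-applicable, and\\
\> \> (2.2) \> $\non q\notin P_\Delta$, and\\
\> \> (2.3) \> for every $s\in R[\non q]$,\\
\> \> \> (2.3.1) the body of $s$ is not contained in $P_\lambda$, or\\
\> \> \> (2.3.2) some $\pl$-applicable $t\in R_{sd}[q]$ has $t>s$.
\end{tabbing}

The \emph{conventional} logics are $\DL(d)$ for $d\in\{\partial,\partial^*,\delta,\delta^*\}$ \cite{TOCL10}. The rule for $+d$ is obtained from that for $+\pl$ by writing $d$ for $\pl$, requiring $-\Delta\,\non q$ in (2.2), and requiring in (2.3.1) that $s$ is $d'$-discarded. For starred tags, (2.3.2) becomes $r>s$. Here $d'=d$ for $\partial$ and $\partial^*$, while for $\delta$ and $\delta^*$ it is the support tag $\sigma_d$. We infer $+\sigma_d\,q$ from $+\Delta\,q$, or from a $\sigma_d$-applicable $r\in R_{sd}[q]$ such that every $s\in R[\non q]$ with $s>r$ is $d$-discarded. Each negative rule is the strong negation of the positive one: the condition is negated, and the absence of a conclusion is replaced by the presence of the conclusion of opposite sign.

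\begin{example} \label{ex:game}
Let $\Pi_0$ consist of the rules
\[
\begin{array}{lrcl}
r_1: & \mi{node}(X) & \Rightarrow & \phantom{\neg} p(X)\\
r_2: & \mi{edge}(X,Y),\ p(Y) & \Rightarrow & \neg p(X)
\end{array}
\]
with $r_2>r_1$. It says that a claim stands unless one of the objections to it stands. Represent a rooted tree by the facts $\mi{node}(v)$ for each vertex $v$, and $\mi{edge}(v,w)$ for each child $w$ of $v$. By induction from the leaves, the four conventional tags and the support tags all decide every $p(v)$, and in the same way: $p(v)$ is inferred iff $p(w)$ is inferred for no child $w$. In contrast, every $p(v)$ lies in $P_\lambda$, so $+\pl\,p(v)$ is inferred only at the leaves.
\end{example}

\section{Pipelines} \label{sec:pipe}

A \emph{pipeline of length $c$} is a sequence of rule bases $\Pi_1,\dots,\Pi_c$, which may use new predicates. On a database $F_0$ it produces $F_1,\dots,F_c$, where $F_j$ is the closure $P_{\pl}$ of $(F_{j-1},\Pi_j)$. It \emph{computes} a query on a class of databases if, for every $F_0$ in the class, a designated predicate holds in $F_c$ of exactly the answers to the query. It computes $\Pi$ in $\DL(d)$ if it computes the queries $+d\,p(\bar x)$ and $+d\,\neg p(\bar x)$ for all predicates $p$ of $\Pi$.

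It is easier to work with stratified Datalog. In a stratified program each predicate has a \emph{level}, and input predicates have level $0$. The level of the head of a rule is at least that of each positive body atom, and greater than that of each negated one. Variables range over the domain. A query \emph{has level $j$} if it is defined by a predicate of level at most $j$. Thus conjunction, disjunction, existential quantification and positive recursion preserve level $j$, while complementation gives level $j+1$. Equality has level $0$ and inequality has level $1$.

The first half of the next proof is a variant of the compilation in \cite{sdl2}.

\begin{proposition} \label{prop:level}
Let $c\ge1$. On any class of databases, a query is computed by a pipeline of length $c$ iff it has level $2c$.
\end{proposition}
\begin{proof}
Suppose the facts given to a call have level $j$. Then $P_\Delta$ has level $j$ and $P_\lambda$ has level $j+1$. For a rule $r$, let $a^d_r(\bar x)$ say that some instance of $r$ with head arguments $\bar x$ is $d$-applicable. The condition for $+\pl\,q(\bar x)$ is
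\[
q(\bar x)\in P_\Delta\ \vee\ \Big(\bigvee_r a^{\pl}_r(\bar x)\ \wedge\ \non q(\bar x)\notin P_\Delta\ \wedge\ \bigwedge_s\big(\neg a^\lambda_s(\bar x)\vee\bigvee_{t>s}a^{\pl}_t(\bar x)\big)\Big).
\]
Here $r$ and $t$ range over the finitely many strict and defeasible rules for $q$, and $s$ over the rules for $\non q$. This is correct because superiority depends only on labels. So $P_{\pl}$ has level $j+2$.

Conversely, take a program with levels $0,1,2$. Make its rules of level $0$ strict and the others defeasible. Restrict their variables by a predicate $\mi{dom}$, defined from the input by strict rules. Replace the negation of each predicate $p$ by a new predicate $p'$, with the rules
\[
\mi{dom}(X_1),\dots,\mi{dom}(X_n)\Rightarrow p'(\bar X)
\qquad\qquad
p(\bar X)\rightarrow\neg p'(\bar X).
\]
The superiority relation is empty, and only the predicates $p'$ have opposing rules.

The closure $P_\Delta$ contains the true atoms of level $0$ and no atoms of higher level. Suppose $p$ has level $0$. If $p(\bar a)$ is true then $\neg p'(\bar a)\in P_\Delta$, which keeps $p'(\bar a)$ out of $P_\lambda$ and $P_{\pl}$. If it is false then $p(\bar a)\notin P_\lambda$, and $p'(\bar a)$ enters both. Hence both closures are correct on levels $0$ and $1$. If $p$ has level $1$, then (2.2) always holds for $p'(\bar a)$, and (2.3) holds iff $p(\bar a)\notin P_\lambda$. Hence $P_{\pl}$ is correct on level $2$. Each later call receives all earlier levels as facts, and handles two more in the same way with fresh predicates $p'$. \qed
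\end{proof}

A \emph{positive system} is a finite list of equations $X_i(\bar x_i)\leftrightarrow\varphi_i$, where each $\varphi_i$ is a first-order formula in negation normal form in which no $X_l$ is negated. Iterating the equations from the empty relations gives the \emph{stages} of the system, which converge to its least solution. A \emph{fixpoint query} is a component of that solution. For any $\Pi$ and any conventional logic, the conclusions $+d$ and $-d$ are fixpoint queries. Indeed, each inference rule refers only positively to earlier conclusions, and a quantifier over instances amounts to a finite conjunction or disjunction of quantifiers over the domain.

We use the following standard facts about finite structures. Two structures are \emph{$k$-equivalent} if they satisfy the same first-order sentences with $k$ variables. This holds iff Duplicator wins the $k$-pebble game on them, and similarly for formulas with free variables \cite{EF}.

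\begin{description}
\item[(F1)] The fixpoint queries are exactly the queries of least fixpoint logic. In particular, they are closed under complement and include all stratified queries \cite{Immerman,EF}.
\item[(F2)] For every positive system, even one using fixpoint queries as atoms, there is a $k$ such that on each finite structure every stage is defined by a first-order formula with $k$ variables \cite{EF}.
\item[(F3)] For each vocabulary and all sufficiently large $k$, there is a total preorder $\le_k$ on finite structures whose equivalence classes are the classes of $k$-equivalence, and which is definable in this sense: on structures with two marked non-empty subsets $U_1,U_2$, it is a fixpoint query whether the substructure induced by $U_1$ is $\le_k$ that induced by $U_2$.
\end{description}
For (F3), least fixpoint logic interprets in every finite structure an ordered structure that is a complete invariant for $k$-equivalence \cite{AV,DLW,Otto}. The preorder compares the encodings of these invariants lexicographically, and this comparison is definable by the Immerman--Vardi theorem \cite{Immerman,Vardi}.

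\section{Rank} \label{sec:rank}

A graph is a \emph{topological minor} of $G$ if some subdivision of it is a subgraph of $G$. Let $T_{h,b}$ be the rooted tree in which all leaves are at distance $h$ from the root and every other vertex has $b$ children. The \emph{height} of a non-empty class of graphs is the supremum of those $h$ such that, for every $b$, $T_{h,b}$ is a topological minor of a member of the class. So the height is finite iff some tree is excluded as a topological minor.

For $v\notin S$, let $K(S,v)$ be the vertex set of the component of $G-S$ that contains $v$. It is empty if $v\in S$. We identify a tuple with its set of entries when convenient.

\begin{definition}
Let $G$ be a graph and $m\ge0$. Let $H^m_0(G)$ be the set of all vertices. A vertex $v$ belongs to $H^m_{i+1}(G)$ if, for every set $S\not\ni v$ of at most $m$ vertices, $K(S,v)$ contains a vertex of $H^m_i(G)$ other than $v$. The graph has \emph{$m$-rank at most $h$} if $H^m_{h+1}(G)=\emptyset$. In that case the \emph{rank} of $v$ is the largest $i$ with $v\in H^m_i(G)$.
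\end{definition}

This is the ranking of \cite{GMc} with unbounded radius, counted from $0$. Induction on $i$ shows that $H^m_{i+1}(G)\subseteq H^m_i(G)$, and that
\begin{equation} \label{eq:delete}
H^m_i(G)\setminus X\subseteq H^{m'}_i(G-X)\qquad\text{whenever } m\ge m'+|X|.
\end{equation}

\begin{example}
The vertices of rank $0$ are those of degree at most $m$. Take a graph of degree at most $m$, where $m\ge2$, and attach any number of pendant paths to each vertex. The result has $m$-rank at most $1$, since the old neighbours of an old vertex cut it off from all other vertices of large degree.
\end{example}

We want to show that large rank forces a subdivided tree. When the radius is bounded the tree can be built greedily, because each path uses few vertices. Long paths may cross each other many times, so we need another argument.

Say that $S$ \emph{separates} two vertices if they lie in different components of $G-S$. A \emph{$\kappa$-cluster} is a set of $\kappa$ vertices, no two of which are separated by fewer than $\kappa$ vertices. We treat graphs with and without a cluster in turn. The first case is related to the structure theorems of \cite{Dvorak,LT}, but it has a short proof from the rooted grid theorem, which we now recall.

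A \emph{separation} of $G$ is a pair $(A,B)$ of edge-disjoint subgraphs with union $G$, and its order is $|V(A)\cap V(B)|$. A \emph{tangle of order $\theta$} is a set $\cT$ of separations of order less than $\theta$ such that: $\cT$ contains $(A,B)$ or $(B,A)$ for each such separation; no three first components of members of $\cT$ have union $G$; and no first component contains all vertices.

\begin{theorem}[{\cite[1.2]{MSW}}] \label{thm:grid}
For every $k\ge1$ there is a $\theta\ge k$ with the following property. Let $\cT$ be a tangle of order $\theta$ in $G$, and let $Z$ be a set of $k$ vertices such that no $(A,B)\in\cT$ of order less than $k$ has $Z\subseteq V(A)$. Then $G$ has a $k\times k$ grid minor in which each branch set of the first column contains a vertex of $Z$.
\end{theorem}

\begin{lemma} \label{lem:cluster}
For every tree $T$ there is a $\kappa$ such that every graph with a $\kappa$-cluster contains a subdivision of $T$.
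\end{lemma}
\begin{proof}
Let $T$ have $t$ vertices, let $k=t^3$, take $\theta$ from Theorem~\ref{thm:grid}, and let $\kappa=t+3\theta$. Split a $\kappa$-cluster of $G$ into sets $X$ and $Y$ of sizes $t$ and $3\theta$. Form $G'$ from $G-X$ by adding $t^2$ copies of each $x\in X$, each adjacent to the neighbours of $x$ outside $X$. Let $Z$ be the set of these $k$ copies.

Let $S$ be a set of fewer than $\theta$ vertices of $G'$. Since $|S|+|X|<\kappa$, any two vertices of $Y\setminus S$ are joined in $G$ by a path avoiding $S\cup X$. Likewise, each $x\in X$ is joined to $Y\setminus S$ by a path avoiding $S\cup(X\setminus\{x\})$. Hence $(Y\cup Z)\setminus S$ lies in one component of $G'-S$.

It follows that, in each separation of $G'$ of order less than $\theta$, one side contains $Y$ and the other contains fewer than $\theta$ vertices of $Y$. So the separations $(A,B)$ of this order with $Y\subseteq V(B)$ form a tangle. Each of them also has $Z\subseteq V(B)$, so $Z\subseteq V(A)$ forces order at least $k$. Theorem~\ref{thm:grid} gives a grid minor of $G'$. Each branch set of its first column contains exactly one vertex of $Z$, and the other branch sets contain none.

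Colour a row by $x$ if its first branch set contains a copy of $x$. Each colour occurs $t^2$ times. Read the rows in order, and stop when some unused colour has appeared $t$ times since the last stop. Select those $t$ rows as a group, declare the colour used, and continue. Each phase passes at most $t$ rows of any unused colour, so $t$ phases can be completed. We obtain $t$ groups of distinct colours $x_1,\dots,x_t$, each lying entirely before the next.

Number the vertices of $T$ by $1,\dots,t$ in depth-first preorder. In group $j$, give the first row to the edge from $j$ to its parent, if any, and give subsequent rows to the edges to its children, last child first. Each edge now has two rows $a<a'$, and any two of the intervals $[a,a']$ are disjoint or strictly nested. Route the edge from the first column along row $a$ to column $a'-a+1$, along that column to row $a'$, and back to the first column. These routes are disjoint and meet the first column only at their ends. They give disjoint paths of $G'$ with their ends in $Z$ and no other vertex in $Z$. Replacing the copies by $x_1,\dots,x_t$ gives a subdivision of $T$ in $G$. \qed
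\end{proof}

\begin{lemma} \label{lem:nocluster}
For all $\kappa,h,b$ there is an $m$ such that, in a graph $G$ with no $\kappa$-cluster, every $v\in H^m_h(G)$ is the root of a subdivision of $T_{h,b}$.
\end{lemma}
\begin{proof}
Note that no subgraph of $G$ has a $\kappa$-cluster. We use induction on $h$, the case $h=0$ being trivial. Let $m'$ work for $\kappa,h-1,b+1$. Take $m\ge m'+1+2\kappa b$, large enough for the two uses of Ramsey's theorem below.

Let $v\in H^m_h(G)$ and $G'=G-v$. By Menger's theorem, $G'$ has $m+1$ disjoint paths $P_i$, each from a neighbour of $v$ to a vertex $c_i\in H^m_{h-1}(G)$. As there is no $\kappa$-cluster, Ramsey's theorem for pairs gives a long subsequence in which any two vertices $c_i,c_j$ are separated in $G'$ by a set $S_{ij}=S_{ji}$ of size less than $\kappa$. Ramsey's theorem for triples gives a further subsequence, indexed $1,\dots,n$ with $n\ge\max(\kappa+2,2b+1)$, on which the truth of each of
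\begin{enumerate}
\item[(a)] $P_l$ meets $S_{ij}$,
\item[(b)] $c_l$ lies in the component of $c_i$ in $G'-S_{ij}$
\end{enumerate}
depends only on the relative order of the distinct indices $i,j,l$. Statement (a) is always false, since otherwise some $S_{ij}$ would meet $\kappa$ disjoint paths. In particular, no $S_{ij}$ contains any of $c_1,\dots,c_n$.

For $1<i<n$ let $S_i=S_{i-1,i}\cup S_{i,i+1}$. We claim that $S_i$ separates $c_i$ from every other $c_l$ in $G'$. This is clear for $l=i\pm1$. Suppose that $l>i+1$ and $S_{i,i+1}$ does not separate them. Then (b) holds for $(i,i+1,l)$, and hence for $(i-1,i,l)$. So, in $G'-S_{i-1,i}$, the vertex $c_l$ lies in the component of $c_{i-1}$, which is not that of $c_i$. The case $l<i-1$ is symmetric.

Let $I=\{2,4,\dots,2b\}$ and $X=\{v\}\cup\bigcup_{i\in I}S_i$. By (\ref{eq:delete}) and the induction hypothesis, each $c_i$ with $i\in I$ is the root of a subdivision $U_i$ of $T_{h-1,b+1}$ in $G-X$. Let $l\in I\setminus\{i\}$. The graphs $U_i$ and $U_l\cup P_l$ are connected, avoid $S_i$, and contain $c_i$ and $c_l$ respectively. By the claim they are disjoint. Since the paths are also disjoint, the graphs $U_i\cup P_i$, $i\in I$, are pairwise disjoint.

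For each $i\in I$, go from $v$ along $P_i$ to its first vertex in $U_i$, and then within $U_i$ to $c_i$. This path uses at most one of the branches of $U_i$ at $c_i$. Discard that branch and trim the rest to a subdivision of $T_{h-1,b}$. The $b$ paths and trimmed trees form the required subdivision. \qed
\end{proof}

Taking $\kappa$ from Lemma~\ref{lem:cluster} for the tree $T_{h+1,b}$, and then $m$ from Lemma~\ref{lem:nocluster}, we obtain

\begin{theorem} \label{thm:rank}
For all $h$ and $b$ there is an $m$ such that every graph without $T_{h+1,b}$ as a topological minor has $m$-rank at most $h$.
\end{theorem}

Now fix $h$ and $m$, write $H_i$ for $H^m_i(G)$, and let $\cD$ be the class of databases whose graph $G$ has $m$-rank at most $h$. A vertex of such a graph may have many neighbours. We next enclose it in a canonical set that has few.

A set $S\not\ni v$ \emph{isolates} $v$ if every other vertex of $K(S,v)$ has smaller rank than $v$. By the definition of rank, some set of size at most $m$ isolates $v$. The \emph{cell} $B(v)$ is the intersection of the sets $K(S,v)$ over all isolating sets $S$ of minimum size. Let $N(X)$ be the set of vertices outside $X$ with a neighbour in $X$.

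\begin{lemma} \label{lem:cell}
The cell $B(v)$ contains $v$, its other vertices have smaller rank than $v$, and $|N(B(v))|\le m$.
\end{lemma}
\begin{proof}
Call $X$ \emph{good} if it contains $v$ and its other vertices have smaller rank. Let $\mu\le m$ be the minimum size of an isolating set. If $X$ is good then $N(X)$ isolates $v$, so $|N(X)|\ge\mu$. If $S$ is an isolating set of size $\mu$, then $K(S,v)$ is good and $N(K(S,v))\subseteq S$, so $K(S,v)$ attains this bound. Good sets are closed under union and intersection, and
\[
|N(X\cap X')|+|N(X\cup X')|\le|N(X)|+|N(X')|
\]
by submodularity. Hence the good sets that attain the bound are closed under intersection, and $B(v)$ is one of them. \qed
\end{proof}

The recursion in the next proof follows the treatment of disjoint paths in \cite{KV}.

\begin{lemma} \label{lem:def}
On all databases, the queries $y\in K(\bar x,u)$ and $v\in H_i$ have level $1$. On $\cD$, the queries $y\in B(v)$ and $y\in N(B(v))$ have level $4$.
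\end{lemma}
\begin{proof}
The first query is reachability through vertices different from the entries of $\bar x$.

Suppose $H_i$ has level $1$. For $0\le j\le m+1$ and $\bar t$ of length $m+1-j$, let $\Phi_j(v,\bar t)$ say that $v\notin\bar t$ and that $K(\bar t\cup S,v)$ meets $H_i\setminus\{v\}$ for every $S\not\ni v$ with $|S|<j$. Then $\Phi_0$ says $v\notin\bar t$, and $\Phi_{m+1}$ defines $H_{i+1}$. Moreover, $\Phi_{j+1}(v,\bar t)$ holds iff $G-\bar t$ has a path from $v$ to $H_i\setminus\{v\}$ on which every $w\ne v$ satisfies $\Phi_j(v,\bar t w)$. Necessity is immediate. For sufficiency, a set $S$ either misses the path, or contains such a $w$, and then $\Phi_j(v,\bar tw)$ applies to $S\setminus\{w\}$. This definition is positive in $H_i$ and inequality, so $H_{i+1}$ has level $1$.

On $\cD$, a tuple $\bar s$ isolates $v$ iff $v\notin\bar s$ and, for some $i\le h$, we have $v\in H_i$ and no $w\ne v$ lies in $K(\bar s,v)\cap H_i$. This has level $2$. Adding that no shorter tuple isolates $v$ gives level $3$. So $y\notin B(v)$ has level $3$, and the last two queries have level $4$. \qed
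\end{proof}

\section{$\DL(\pl)$ as a Substitute when a Tree is Excluded} \label{sec:subst}

A positive system fails to be a stratified program because it applies universal quantifiers to relations that are still being computed. We replace each such quantifier by a positive recursion. That recursion cannot visit every vertex, since it has no way to enumerate many indistinguishable ones. But it does not need to, because the stages of the system cannot distinguish them either. Throughout, we work on the class $\cD$.

Let $(F,\bar z)$ be $F$ with a singleton unary relation added for each entry of $\bar z$. A relation $Q(\bar z,y)$ on the domain of $F$ is \emph{$k$-invariant} if $Q(\bar z,y)$ and $Q(\bar z,y')$ agree whenever $y$ and $y'$ satisfy the same $k$-variable formulas in $(F,\bar z)$. Invariance is preserved when $k$ is increased, and when dummy parameters are added to $\bar z$.

A \emph{family} is a fixpoint query $E(\bar x,y)$, viewed as assigning a set $E(\bar x)$ to each $\bar x$.

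\begin{definition}
Let $E$ be a family, and let $\bar z$ be a tuple of variables that includes $\bar x$. A \emph{$k$-scanner} for $E$ is a stratified program with an extra input $Q(\bar z,y)$ and a predicate $\mi{all}(\bar z)$ such that
\begin{itemize}
\item neither $Q$ nor any predicate depending on $Q$ is negated, and
\item on every $F\in\cD$ and for every $k$-invariant $Q$, $\mi{all}(\bar z)$ holds iff $Q(\bar z,y)$ holds for all $y\in E(\bar x)$.
\end{itemize}
$E$ is \emph{scannable at level $j$} if, for all $k$ and $\bar z$, it has a $k$-scanner with levels at most $j$.
\end{definition}

\begin{lemma} \label{lem:replace}
Consider a system $X_i(\bar x_i)\leftrightarrow\varphi_i$ in which each $\varphi_i$ is built from the $X_l$ and from queries of level $j$, using $\wedge$, $\vee$, $\exists$, and quantifiers $\forall y\in E(\bar x)$ over families scannable at level $j$. Then its least solution has level $j$ on $\cD$.
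\end{lemma}
\begin{proof}
By naming subformulas, we may assume that universal quantifiers occur only in equations $X(\bar z)\leftrightarrow\forall y\in E(\bar x)\ X'(\bar z,y)$. By (F2), there is a $k$ such that all stages of the system are $k$-invariant. Replace each such equation by a fresh copy of a $k$-scanner, with $X'$ for $Q$ and $X$ for $\mi{all}$, and write the other equations as Datalog rules. No predicate depending on the $X_l$ is negated, so all of these predicates, and the $X_l$ themselves, can be given level $j$.

Let $\Theta$ be the operator of the original system. Let $\Theta'$ be the operator that evaluates the replaced equations by running their scanners to completion. Both are monotone, and they agree on every stage of $\Theta$. So they have the same stages and the same least fixpoint. Nested and simultaneous least fixpoints of monotone operators coincide, so this is also what the new program computes. \qed
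\end{proof}

Our aim is to scan the whole domain. We do so by an induction that alternates between two kinds of family. Call $E$ \emph{$i$-fenced} if, for all $F\in\cD$ and all $\bar x$, every vertex of $E(\bar x)\setminus\bar x$ has rank less than $i$ and has all its neighbours in $E(\bar x)\cup\bar x$. Let $K_i(\bar x,u)$ be $K(\bar x,u)$ if this set is disjoint from $H_{i+1}$, and $\emptyset$ otherwise. By Lemma~\ref{lem:def}, the family $K_i$ has level $2$. Consider the statements
\begin{description}
\item[$\Fence(i)$:] every $i$-fenced family of level $5$ is scannable at level $i+6$;
\item[$\Comp(i)$:] for each length of $\bar x$, the family $K_i$ is scannable at level $i+6$.
\end{description}
$\Fence(0)$ holds because then $E(\bar x)\subseteq\bar x$, so $\mi{all}(\bar z)$ can be defined as
$\bigwedge_l\big(x_l\notin E(\bar x)\vee Q(\bar z,x_l)\big)$.

The first step scans a component by spreading from cell to cell. A positive recursion cannot notice that it has seen everything, so it spreads for a number of steps that has been determined in advance.

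\begin{lemma} \label{lem:flood}
For $0\le i\le h$, $\Fence(i)$ implies $\Comp(i)$.
\end{lemma}
\begin{proof}
Fix $k$, and a tuple $\bar z$ that includes $\bar x$ and $u$. Write $K=K_i(\bar x,u)$. All predicates below have $\bar z$ as further arguments, which we suppress. If $K=\emptyset$, a condition of level $3$, the scanner derives $\mi{all}$ at once. Assume that $K\ne\emptyset$.

Define a directed graph on $K$ by letting $\mi{arc}(v,w)$ hold iff $v,w\in K$ and $w\in\{v\}\cup N(B(v))$. This has level $4$. By Lemma~\ref{lem:cell}, each $v\in K$ has between $1$ and $m+1$ successors. Let $\mi{out}(v,w_0,\dots,w_m)$ say that $v\in K$ and that $\{w_0,\dots,w_m\}$ is its set of successors. This has level $5$.

Let $E(\bar x,u,v,\bar w)$ be $B(v)\cap K$ if $\mi{out}(v,\bar w)$ holds, and $\emptyset$ otherwise. This family has level $5$. Its vertices other than $v$ have rank less than $i$. A neighbour of one of its vertices lies in $\bar x$ or in $K$, and in the latter case it lies in $B(v)$ or in $\bar w$. So $E$ is $i$-fenced. Apply $\Fence(i)$, with $v$ and $\bar w$ as dummy parameters of $Q$. Conjoining $\mi{out}(v,\bar w)$ and projecting away $\bar w$ gives a predicate $\mi{ok}(v)$ of level $i+6$. For $k$-invariant $Q$, it says that $v\in K$ and that $Q$ holds throughout $B(v)\cap K$.

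The union of the sets $B(v)\cap K$, over all $v$ reachable from $u$ along arcs, contains $u$ and is closed under adjacency within $K$. Since $K$ is connected, this union is $K$. It therefore remains to check $\mi{ok}(v)$ for all reachable $v$.

Let $\rho$ denote distance along arcs, and consider the rules
\[
\begin{array}{lcl}
\mi{ball}(v,b,b) & \leftarrow & \mi{ok}(v),\ b\in K\\
\mi{ball}(v,a,b) & \leftarrow & \mi{arc}(a,a'),\ \mi{out}(v,\bar w),\ \mi{ball}(w_0,a',b),\dots,\mi{ball}(w_m,a',b).
\end{array}
\]
For $v,a,b\in K$ we claim that
\begin{equation} \label{eq:ball}
\mi{ball}(v,a,b)\quad\text{iff}\quad\rho(a,b)<\infty\ \text{ and }\ \mi{ok}(w)\text{ for all $w$ with }\rho(v,w)\le\rho(a,b).
\end{equation}
A vertex is within distance $n+1$ of $v$ iff it is within distance $n$ of some $w_l$, because $v$ is one of its own successors. The forward direction now follows by induction on derivations, using $\rho(a,b)\le\rho(a',b)+1$. The backward direction follows by induction on $\rho(a,b)$, choosing $a'$ on a shortest path from $a$ to $b$.

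Define $\mi{far}(t,v,a,b)$ by the same two rules, with an extra argument $t$ and with ``$v\in K$ and $v\ne t$'' in place of $\mi{ok}(v)$. This predicate has level $5$ and does not depend on $Q$. The proof of (\ref{eq:ball}) applies to it as well. So, for $t$ and $b$ reachable from $u$, $\mi{far}(t,u,u,b)$ holds iff $\rho(u,t)>\rho(u,b)$.

Let $\mi{rim}(b)$ say that $b$ is reachable from $u$ and that no reachable $t$ satisfies $\mi{far}(t,u,u,b)$. It has level $6$, does not depend on $Q$, and holds of exactly the reachable vertices farthest from $u$. By (\ref{eq:ball}), the rule
\[
\mi{all}\ \leftarrow\ \mi{rim}(b),\ \mi{ball}(u,u,b)
\]
completes the scanner. \qed
\end{proof}

The second step scans an unbounded number of components. It sorts them up to $k$-equivalence, and checks one from each class.

\begin{lemma} \label{lem:sweep}
For $0\le i\le h$, $\Comp(i)$ implies $\Fence(i+1)$.
\end{lemma}
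\begin{proof}
Let $E$ be $(i+1)$-fenced and of level $5$, and fix $\bar z$ and $k$. We may increase $k$ so that (F3) applies. The set $W=E(\bar x)\setminus\bar z$ is a union of components of $G-\bar z$, and the component of $u\in W$ is $K_i(\bar z,u)$. Let $F[u]$ be the substructure of $(F,\bar z)$ induced by $\bar z\cup K_i(\bar z,u)$. For $u,u'\in W$, write $u\prec u'$ if $F[u]$ is strictly below $F[u']$ in the preorder $\le_k$.

We first show that $\prec$ has level $i+6$. By (F3) and (F1), a positive system decides this comparison when it is evaluated in the substructure induced by
\[
\bar z\ \cup\ K_i(\bar z,u)\ \cup\ K_i(\bar z,u'),
\]
with the domains of $F[u]$ and $F[u']$ marked. To evaluate it in $F$ instead, add the parameters $\bar z,u,u'$ to its relation variables, replace the singleton relations and the marks by their definitions, and restrict all quantifiers to the displayed set. The literals that do not involve relation variables become queries of level $3$. Each universal quantifier becomes a conjunction over the entries of $\bar z$, together with quantifiers over $K_i(\bar z,u)$ and $K_i(\bar z,u')$. So $\Comp(i)$ and Lemma~\ref{lem:replace} apply. The scanners used here may need a larger value of $k$, which $\Comp(i)$ provides.

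For members of $W$, let $\mi{first}(u)$ and $\mi{last}(u)$ say that $u$ is $\prec$-minimal and $\prec$-maximal, respectively. Let $\mi{next}(u,u')$ say that $u\prec u'$ with nothing strictly between them. These have level $i+7$ and do not depend on $Q$. By $\Comp(i)$ there is also a scanner predicate $\mi{full}(u)$ which says, for $k$-invariant $Q$, that $Q$ holds throughout $K_i(\bar z,u)$.

We claim that $\mi{full}(u)$ and $\mi{full}(u')$ agree when $F[u]$ and $F[u']$ are $k$-equivalent and $Q$ is $k$-invariant. Let $K$ and $K'$ be the two components, which we may assume to be distinct. Fix a winning strategy for Duplicator in the $k$-pebble game on $F[u]$ and $F[u']$. Because of the singleton relations, it answers each entry of $\bar z$ by itself, and it matches vertices of $K$ with vertices of $K'$.

In the game between two copies of $(F,\bar z)$, Duplicator runs this strategy twice. One run matches $K$ on the left with $K'$ on the right, and the other matches $K'$ on the left with $K$ on the right. Moves on $\bar z$ are recorded in both runs, and all other moves are copied. The constants of any fact lie within $\bar z$ and a single component of $G-\bar z$, so this maintains a partial isomorphism. Hence each $y\in K$ satisfies the same $k$-variable formulas in $(F,\bar z)$ as some $y'\in K'$, and conversely. The claim follows.

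Now use the rules
\[
\begin{array}{lcl}
\mi{done}(u) & \leftarrow & \mi{first}(u),\ \mi{full}(u)\\
\mi{done}(u') & \leftarrow & \mi{done}(u),\ \mi{next}(u,u'),\ \mi{full}(u').
\end{array}
\]
By the claim and induction along the preorder, $\mi{done}(u)$ holds for $u\in W$ iff $Q$ holds throughout every component of $W$ in the class of $u$ or in an earlier class. So we can define $\mi{all}(\bar z)$ as
\[
\Big(W=\emptyset\ \vee\ \exists u\,\big(\mi{last}(u)\wedge\mi{done}(u)\big)\Big)\ \wedge\ \bigwedge_l\big(z_l\notin E(\bar x)\vee Q(\bar z,z_l)\big).
\]
This has level $i+7$, and nothing that depends on $Q$ is negated. \qed
\end{proof}

\begin{theorem} \label{thm:collapse}
For all $h$ and $m$, every fixpoint query has level $h+7$ on the class of databases whose graph has $m$-rank at most $h$.
\end{theorem}
\begin{proof}
Starting from $\Fence(0)$, Lemmas~\ref{lem:flood} and~\ref{lem:sweep} give $\Fence(h+1)$. The whole domain, as a family without parameters, is $(h+1)$-fenced. It is therefore scannable at level $h+7$, and Lemma~\ref{lem:replace} applies to every positive system. \qed
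\end{proof}

\begin{corollary} \label{cor:collapse}
Let $\cC$ be any class of graphs of finite height $h$. On databases with graph in $\cC$, every query of least fixpoint logic is defined by a stratified Datalog program with levels at most $h+7$, and is computed by a pipeline of length $\lceil(h+7)/2\rceil$.
\end{corollary}
\begin{proof}
Some $T_{h+1,b}$ is a topological minor of no member of $\cC$. Apply Theorems~\ref{thm:rank} and~\ref{thm:collapse}, (F1), and Proposition~\ref{prop:level}. \qed
\end{proof}

The corollary covers the negative conclusions of the conventional logics as well as the positive ones. It also covers Datalog with unrestricted negation under the well-founded semantics, whose true and false atoms are fixpoint queries \cite{VanGelder}.

The hypothesis on the data need not be taken on trust. By Lemma~\ref{lem:def}, the condition $H_{h+1}=\emptyset$ has level $2$ on all databases. So the first call can test it, and the pipeline can withhold its output when the test fails.

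\section{Limits of Substitution} \label{sec:limits}

We now show that the dependence on the height is necessary. The argument is the classical one with game trees \cite{CH,Dahlhaus,Kolaitis,GM}. We include it because we need the exact count.

\begin{proposition} \label{prop:lower}
Let $d\in\{\partial,\partial^*,\delta,\delta^*\}$. No pipeline of length $c$ computes $\Pi_0$ in $\DL(d)$ on all databases that represent rooted trees of height at most $2c+1$.
\end{proposition}
\begin{proof}
By Proposition~\ref{prop:level}, the output of such a pipeline is defined at level $2c$ by a stratified program. Let $k\ge1$ bound the number of variables in its rules.

The game $\Gamma_j(L,M)$ is played with $k$ pairs of pebbles on two rooted trees, represented as in Example~\ref{ex:game} and with their roots marked by a unary relation. Spoiler starts in $L$, and may change trees at most $j$ times. In each round he lifts a pair of pebbles and places one in his current tree, and Duplicator places its partner in the other tree. Duplicator wins if at all times, including just after a change, the pebbles define a partial homomorphism from Spoiler's current tree to the other.

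Suppose Duplicator wins from a position with $j$ changes left. Then every atom of level at most $j$ that is true of pebbled vertices in Spoiler's tree is true of their partners. This follows by induction on $j$, and then on the derivation of the atom. Input atoms transfer by the winning condition. Otherwise, let Spoiler pebble the values of the remaining variables of the last rule applied. Its positive body atoms transfer by the inner induction. Its negated atoms have level less than $j$. If one of them were true of the partners, a change of trees would transfer it back, which is a contradiction. So the rule applies to the partners.

Let $L_0$ be a single vertex, and let $M_0$ be a root with one child. Let $L_{j+1}$ be a root with $k$ copies of $M_j$ as its branches. Let $M_{j+1}$ be the same tree with one further branch, a copy of $L_j$. Both $L_j$ and $M_j$ have height at most $j+1$. By Example~\ref{ex:game}, $+d\,p$ is inferred at the root of $L_j$ but not at the root of $M_j$.

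We show by induction that Duplicator wins $\Gamma_j(L_j,M_j)$. For $j=0$ she answers with the root. For $j+1$ she answers root with root, and maintains a matching between the pebbled branches of the two trees. If Spoiler enters an unpebbled copy of $M_j$, she matches it with an unpebbled copy in the other tree and imitates his moves there. Such a copy exists because at most $k-1$ other pebbles are in use. Spoiler can enter the branch $L_j$ only while in $M_{j+1}$, and so with at most $j$ changes left. If that branch is unpebbled, she matches it with an unpebbled copy of $M_j$ in $L_{j+1}$. On this pair she follows her strategy for $\Gamma_j(L_j,M_j)$ for as long as it carries pebbles. Edges leaving the roots are preserved because the strategies on branches preserve the marked roots.

Take $j=2c$ and let Spoiler pebble the root of $L_j$. Duplicator must answer with the root of $M_j$. The output of the pipeline transfers from the first root to the second, so it is wrong on one of the two trees. \qed
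\end{proof}

\begin{theorem} \label{thm:main}
Let $\cC$ be a class of graphs that is closed under topological minors and has height $h$, and let $d\in\{\partial,\partial^*,\delta,\delta^*\}$. On the databases with graph in $\cC$:
\begin{itemize}
\item if $h$ is finite, then every rule base is computed in $\DL(d)$ by a pipeline of length at most $h/2+4$, and every pipeline that computes $\Pi_0$ has length at least $h/2$;
\item if $h=\infty$, then no pipeline computes $\Pi_0$ in $\DL(d)$.
\end{itemize}
Consequently, the following are equivalent:
\begin{enumerate}
\item every rule base is computed in $\DL(d)$ by some pipeline on these databases;
\item least fixpoint logic and stratified Datalog define the same queries on these databases, over every vocabulary;
\item some tree does not belong to $\cC$.
\end{enumerate}
\end{theorem}
\begin{proof}
The conclusions of a rule base form finitely many fixpoint queries. Their pipelines from Corollary~\ref{cor:collapse} can be run side by side, on disjoint auxiliary predicates, and $\lceil(h+7)/2\rceil\le h/2+4$. By closure, $\cC$ contains every tree of height at most $h$. So Proposition~\ref{prop:lower} excludes every length $c$ with $2c+1\le h$. This proves both bullet points.

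Statement 3 says that $h$ is finite. It implies 2 by Corollary~\ref{cor:collapse} and (F1). Statement 2 implies 1 by Proposition~\ref{prop:level}, and 1 implies 3 by the second bullet point. \qed
\end{proof}

\begin{example}
A class of bounded degree has height $0$, so four calls suffice. The graphs of pathwidth at most $w$ include all trees of height $w$ and exclude $T_{w+1,3}$ (see \cite[Example~1.2]{GPSST}). On them, the worst-case number of calls lies between $w/2$ and $w/2+4$.

A minor-closed class omits a tree iff it has bounded pathwidth \cite{RS}. So, among minor-closed classes, bounded pathwidth is exactly the condition under which pipelines can replace the conventional logics for all rule bases. Bounded treewidth is not enough, and neither is planarity.
\end{example}

\section{Conclusion}

On data that excludes a tree as a topological minor, a bounded number of calls to $\DL(\pl)$ computes any function-free rule base of the four conventional logics exactly. For classes closed under topological minors, this condition is also necessary. For those classes the height determines the worst-case number of calls to within an additive constant.

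Several questions are not settled by these results:
\begin{itemize}
\item how small the pipelines, and the arities of their predicates, can be made;
\item what happens on classes that are closed only under subgraphs, where the lengths of subdivided edges may let a program order the children of a vertex;
\item for which kinds of rules one can decide whether an individual rule base has a pipeline that is correct on all databases.
\end{itemize}
The first of these will determine how much of the construction is usable in an implementation.

\end{document}
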